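# The Hardest Mini-Batches of Contrastive Loss: Control of the Full Batch and Collapse at Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on high-loss mini-batches is a common substitute for large-batch contrastive learning, but selecting batches changes the objective. We study the loss of the hardest partition of $N$ positive pairs into batches of size $B$. For every data distribution, encoder and $B\ge2$, this loss controls the full-batch loss within a factor $O(\log N)$, after a change of temperature and biases. The average of all $\binom NB$ batches can lose a factor of order $N/(B\log N)$. We then determine when hard batches fail. For data with $n$ i.i.d. coordinates, the constant encoder becomes asymptotically optimal at the sharp threshold $N/B=e^{nC_B}$. The quantity $C_B$ is at least the mutual information, is nondecreasing in $B$, and converges to Wyner's common information. For Gaussian data and linear encoders, the minimizer equals the full-batch minimizer up to temperature below the threshold, and is exactly zero above it.

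## 1 Introduction

Contrastive learning trains encoders to score two views of one object above views of different objects [2, 3]. The full-batch loss compares each of $N$ pairs with all the others. Limited memory forces training to use batches of size $B\ll N$.

Cho et al. [1] asked whether such training solves the full-batch problem. They treat the embeddings as free unit vectors in $\mathbb R^d$. They prove that averaging all $\binom NB$ batch losses preserves the minimizers when $N\le d+1$, and when $N=2d$ under symmetry assumptions. Larger $N$ and shared encoders are left open.

Since $\binom NB$ is too large, they propose training on high-loss batches. Their ideal is to take the batches of highest loss, as in Ordered SGD (OSGD) [4]. They relax this to finding a high-loss *partition* into $N/B$ batches. Related methods now perform well at scale [5, 6], although hard negatives have long been known to cause collapse [7]. This leaves two questions. Can $N/B$ hard batches do the work of the full batch? How large can the pool be before selection destroys the objective?

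**Main Contributions.** We answer both questions for encoders evaluated on samples from a distribution, with no condition relating $N$ to the embedding dimension. The main tool is a distribution-free description of the batches that a partition can produce.

**Theorem 1 (informal).** *For any encoder class closed under changes of temperature and bias, minimizing the hardest-partition loss solves the full-batch problem within a factor $O(\log N)$, even when $B=2$. Minimizing the average of all batches does not (see Sec. 4).*

**Theorem 2 (informal).** *For data with $n$ i.i.d. coordinates, some encoder beats the constant encoder by a fixed amount if $\frac1n\log(N/B)<C_B$, and none does if $\frac1n\log(N/B)>C_B$. As $B$ grows, $C_B$ increases to Wyner's common information. For Gaussian data and linear encoders, dropping the partition constraint lowers the threshold to the mutual information (see Sec. 5).*

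Thus the partition constraint, introduced in [1] for computational reasons, also delays collapse. Larger batches delay it further.

## 2 Related Work

**Effect of batch size.** Minimizers of contrastive losses are studied for infinitely many negatives in [8], and for small or fixed batches in [1, 9, 10]. Yuan et al. [11] reduce the effect of batch size by modifying the gradient estimator. We keep the loss unchanged and choose the batches adaptively.

**Batch selection.** Batches have been built by clustering or reordering the data [1, 5, 6, 12]. Sachidananda et al. [5] and Thirukovalluru et al. [6] bound the additive gap between full-batch and mini-batch losses. Their bounds contain the logarithm of the ratio between the pool size and the number of retained negatives. Our bound is multiplicative, so it vanishes with the mini-batch loss. The biases we use resemble hubness corrections in retrieval [13].

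**Collapse under hard negatives.** Robinson et al. [14] tilt the negative distribution toward hard samples. The closest collapse result is due to Jiang, Ishwar and Aeron [15]. They show that a constant encoder is optimal against arbitrary couplings of anchors and negatives, including the coupling that makes an anchor its own negative. Our adversary must partition a finite pool, and we find how large that pool must be.

**Common information.** Wyner [16] introduced common information and the soft-covering argument that we use for growing $B$; see also [17]. Its Gaussian value is computed in [18]. Complete bipartite patterns of jointly typical sequences are studied in [19], and mutual information thresholds for recovering a hidden pairing in [20].

**Matchings.** We use the edge-colouring theorem of Pippenger, Spencer and Kahn [21–23]. Rounding fractional matchings of small codegree is a standard use of this theory [23]. Our duality argument is of the kind used in capacity-constrained transport [24].

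## 3 Problem Setting

A positive pair $Z=(X,Y)$ has law $P$ on a product $\mathcal Z=\mathcal X\times\mathcal Y$ of Polish spaces. A *pool* consists of $N=KB$ independent pairs $Z_1,\dots,Z_N$, where $B\ge2$. A *score* is a measurable function $f:\mathcal Z\to\mathbb R$. The main example is $f(x,y)=\beta\,u(x)^\top v(y)$, with unit-norm encoders and inverse temperature $\beta$. Write $f_{ij}=f(X_i,Y_j)$.

For a $B\times B$ matrix $S$, the two-sided InfoNCE loss is
$$\ell(S)=\frac1B\sum_i\Big[\log\sum_je^{S_{ij}-S_{ii}}+\log\sum_je^{S_{ji}-S_{ii}}\Big].$$
We call the two logarithms the *row term* and the *column term* of $i$. Both are nonnegative. For $\mathcal B\subseteq[N]$, let $\ell_f(\mathcal B)$ be the loss of $(f_{ij})_{i,j\in\mathcal B}$. We compare four objectives:
$$\mathcal L^{\rm full}(f)=\mathbb E\,\ell_f([N]),\qquad \mathcal L^{\rm all}(f)=\mathbb E\,\ell_f([B]),$$
$$\mathcal L^{\rm part}(f)=\mathbb E\max_{\text{partitions}}\frac1K\sum_{k=1}^K\ell_f(\mathcal B_k),\qquad \mathcal L^{\rm top}(f)=\mathbb E\max_{\mathcal B_1,\dots,\mathcal B_K\text{ distinct}}\frac1K\sum_{k=1}^K\ell_f(\mathcal B_k).$$
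All batches $\mathcal B_k$ have size $B$. By symmetry, $\mathcal L^{\rm all}$ is the expected average over all batches. The ideal OSGD objective of [1] is $\mathcal L^{\rm top}$, and its relaxation is $\mathcal L^{\rm part}$. We have
$$\mathcal L^{\rm all}\le\mathcal L^{\rm part}\le\min\{\mathcal L^{\rm full},\mathcal L^{\rm top}\}.\tag{1}$$

A constant score gives every batch the loss $2\log B$. Define the *margin* $\Delta(S)$ as the mean diagonal entry minus the mean off-diagonal entry, and put $\gamma=2(B-1)/B\in[1,2)$. Jensen's inequality and Hoeffding's lemma, applied to each row and column, give
$$2\log B-\gamma\Delta(S)\ \le\ \ell(S)\ \le\ 2\log B-\gamma\Delta(S)+\max_{i,j}S_{ij}^2.\tag{2}$$

We write $D(\cdot\|\cdot)$ for relative entropy. For a measure $Q$ on $\mathcal Z^B$, its marginal on $T\subseteq[B]$ is $Q_T$, and its average over permutations of the $B$ pairs is $\overline Q$. The product of copies of $P$ indexed by $T$ is $P^T$.

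## 4 Relationship Between the Hardest Partition and the Full Batch

This section makes no assumption on $P$. Its three results are proved in Appendix B.1.

- The hardest partition controls the full-batch loss (Thm. 3).
- The average of all batches has no comparable guarantee (Prop. 1).
- Density bounds describe the batches that a partition can produce (Thm. 4).

### 4.1 Controlling the Full-batch Loss

A *hub* is a view that scores highly against many others. It can spoil every row of the full batch while spoiling only one batch of a partition. The next theorem shows that biases remove this obstruction.

**Theorem 3 (The hardest partition controls the full batch).** *Let $f$ be bounded and $\lambda=\log_2(2N)$. There are bounded measurable functions $a,b$ such that $g(x,y)=\lambda\big(f(x,y)-a(x)-b(y)\big)$ satisfies*
$$\mathcal L^{\rm full}(g)\le1500\,\lambda\,\mathcal L^{\rm part}(f),\qquad \mathbb P\Big(\max_{2\le j\le N}g_{1j}\ge g_{11}\Big)\le750\,\mathcal L^{\rm part}(f).$$

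*Proof Outline.* A partition can contain any sufficiently small matching between anchors and negatives. A small loss therefore gives a small solution of the dual matching problem, and the dual variables supply the biases.

Call a class $\mathcal F$ of bounded scores *closed* if it is invariant under positive scaling and under subtracting bounded biases $a(x)+b(y)$. Suppose $f$ is within $\epsilon$ of minimizing $\mathcal L^{\rm part}$ on a closed class. Then $g\in\mathcal F$, and (1) gives
$$\mathcal L^{\rm full}(g)\le1500\,\lambda\Big(\inf_{\mathcal F}\mathcal L^{\rm full}+\epsilon\Big).$$
For fixed $B$, the order $\log N$ in Thm. 3 is necessary. If $X$ and $Y$ are independent, every score has full-batch loss at least $2\log N$, while $\mathcal L^{\rm part}(0)=2\log B$.

**Proposition 1.** *For $N\ge2B$ there are a law $P$ and a closed class $\mathcal F$ with $\inf_{\mathcal F}\mathcal L^{\rm full}\le4B\log N/N$ and the following property. Every $f\in\mathcal F$ within $1/N$ of minimizing $\mathcal L^{\rm all}$ has full-batch loss at least $\log2$, under every positive rescaling and choice of biases.*

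### 4.2 Batches Produced by a Partition

**Definition 1 (Batch law).** A *rule* is a measurable, possibly randomized, map from pools to partitions. Its *batch law* is the law on $\mathcal Z^B$ of a uniformly chosen batch, listed in uniformly random order.

**Theorem 4 (Realizable batch laws).**

*(a) Every batch law $Q$ is exchangeable, has one-pair marginals $P$, and satisfies $Q_T\le(eK)^{|T|-1}P^T$ for all nonempty $T\subseteq[B]$.*

*(b) For every $B$ and $\epsilon>0$ there is $M=M(B,\epsilon)$, independent of $P$, with the following property. Suppose $\kappa\ge1$, $K\ge M\kappa$, and a measure $Q$ on $\mathcal Z^B$ satisfies $Q_T\le\kappa^{|T|-1}P^T$ for all nonempty $T$. Then some rule has batch law at least $(1-\epsilon)\overline Q$.*

*Proof Outline.* Part (a) is a counting argument. For (b), we weight each candidate batch by the density of $Q$. This gives an approximate fractional matching with small codegrees, which we round.

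We will use (b) in the following form.

**Corollary 1.** *Fix $B$. Let the data law $P_n$ and the number $K$ depend on $n$, with $\frac1n\log K\to R>R'\ge0$. Let $Q_n\ll P_n^B$ be probability measures with one-pair marginals $P_n$. Suppose that for all $|T|\ge2$,*
$$Q_n\Big(\frac{dQ_{n,T}}{dP_n^T}>e^{n(|T|-1)R'}\Big)\to0.$$
*Then there are rules whose batch laws are within $o(1)$ of $\overline{Q_n}$ in total variation.*

## 5 Collapse of Hard-Batch Contrastive Learning

We now let each pair consist of $n$ independent coordinates, so that its law is $P^{\otimes n}$. We assume $I:=I(X;Y)<\infty$ under $P$, and
$$\tfrac1n\log(N/B)\to R\in(0,\infty).$$
The results below are proved in Appendix B.2.

- We define $C_B$ and identify its limit (Thm. 5).
- We show that $C_B$ is the collapse threshold (Thm. 6), and compute the limiting optimal loss (Prop. 2).
- We find the minimizers, up to scale, for Gaussian data and linear encoders (Thm. 7).

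### 5.1 A Batch Version of Common Information

A batch is uninformative if its negative pairs are distributed like positive pairs. The next quantity measures how far such a batch must be from an independent one.

**Definition 2 (Batch common information).** Let $\mathcal Q_B$ be the set of laws on $\mathcal Z^B$ under which $(X_i,Y_j)\sim P$ for *all* $i,j\in[B]$. Set
$$C_B=\frac1{B-1}\inf_{Q\in\mathcal Q_B}D(Q\|P^B).$$

Wyner's common information is $C_\infty=\inf I(X,Y;W)$. The infimum is over random variables $W$, with values in a Polish space, that make $X$ and $Y$ conditionally independent.

**Theorem 5.** *We have $I\le C_2\le C_3\le\cdots$ and $\lim_{B\to\infty}C_B=C_\infty$.*

*Proof Outline.* Near-optimal laws can be taken invariant under separate permutations of the two views. In the limit, de Finetti's theorem supplies $W$.

### 5.2 The Collapse Threshold

**Theorem 6 (Sharp threshold).** *Fix $\beta>0$, and let $B=B_n$ tend to $B_*\in\{2,3,\dots,\infty\}$.*

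*(i) If $R>C_{B_*}$, then*
$$\inf_{|f|\le\beta}\mathcal L^{\rm part}(f)=2\log B-o(1).$$
*The lower bound is achieved by a rule that does not depend on $f$. If $B_*<\infty$, the same holds with the infimum over all scores.*

*(ii) If $R<C_{B_*}$, there are $c>0$ and unit-norm encoders $u,v$ of dimension $O(n)$ such that, for all large $n$,*
$$\mathcal L^{\rm part}(\beta u^\top v)\le2\log B-c.$$

*Proof Outline.* For (i), we realize uninformative batches by Cor. 1, or by soft covering when $B$ grows. For (ii), Thm. 4(a) confines the coordinate law of a negative pair to a compact convex set that misses $P$. A separating functional gives the encoders.

For fixed $B$ we can also compute the loss below the threshold. Let $\mathcal K_B(R)$ be the set of laws $Q$ on $\mathcal Z^B$ with
$$D(Q_T\|P^T)\le(|T|-1)R\quad\text{for all nonempty }T\subseteq[B].$$
Put $S^Q_{ij}=\beta$ if $(X_i,Y_j)\sim P$ under $Q$, and $S^Q_{ij}=-\beta$ otherwise. Then
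$$\Lambda(R)=\max_{Q\in\mathcal K_B(R)}\ell(S^Q)$$
is nondecreasing and takes finitely many values.

**Proposition 2.** *Fix $B$ and $\beta$. At every continuity point $R$ of $\Lambda$,*
$$\inf_{|f|\le\beta}\mathcal L^{\rm part}(f)\to\Lambda(R).$$
*For $R<I$, the value $\Lambda(R)$ is the smallest possible batch loss, $2\log(1+(B-1)e^{-2\beta})$. For $R>I$ it is strictly larger.*

So even for $B=2$, the optimal loss first rises at $\log N\approx nI$. This is the scale at which retrieval among all $N$ candidates becomes unreliable.

### 5.3 Gaussian Data: Partitions vs. OSGD

Let $P$ be standard bivariate normal with correlation $\rho\in(0,1)$, so that $I=-\frac12\log(1-\rho^2)$. Linear encoders of any width give the scores $f_A(x,y)=x^\top Ay$ with $A\in\mathbb R^{n\times n}$. Let $\|A\|_*$ be the sum of the singular values of $A$.

**Theorem 7 (Exact equivalence and exact collapse).** *Fix $B$, and let $s$ be the positive root of $s(1+(B-1)s)=B\rho^2$. Then*
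$$C_B=\frac{B\log(1-\rho^2)-(2B-1)\log(1-s)-\log(1+(B-1)s)}{2(B-1)}>I.$$
*Each of the four objectives has a unique minimizer in $A$. For $\mathcal L^{\rm full}$ it is a positive multiple of the identity. For some $c>0$ and all large $n$, the following hold.*

*(i) If $R<C_B$, the minimizer of $\mathcal L^{\rm part}$ is a positive multiple of the full-batch minimizer, and its loss is at most $2\log B-c$.*

*(ii) If $R>C_B$, then $\mathcal L^{\rm part}(f_A)\ge2\log B+c\|A\|_*$ for all $A$. The minimizer is therefore zero.*

*(iii) Statements (i) and (ii) hold for $\mathcal L^{\rm top}$ with $I$ in place of $C_B$.*

*Proof Outline.* Above the threshold, the pool is large enough to make negatives more similar than positives in a direction chosen from $A$. Without the partition constraint, the adversary can also select atypically weak positives, which lowers the threshold.

The formula gives $C_B\to\frac12\log\frac{1+\rho}{1-\rho}$ as $B\to\infty$, and $C_B/I\to B$ as $\rho\to0$.

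**Table 1.** Collapse thresholds for $\rho=1/2$, in nats per coordinate.

| Selection | $B=2$ | $B=32$ | Limit as $B\to\infty$ |
|---|---|---|---|
| Top $N/B$ batches | 0.144 | 0.144 | 0.144 |
| Hardest partition | 0.240 | 0.495 | 0.549 |

**Remark 1 (Min-cut selection).** The graph objective of [1] replaces the row term of $i$ by the average over $j\ne i$ of $\log(1+(B-1)e^{S_{ij}-S_{ii}})$, and treats columns likewise. By Jensen's inequality it lies between $2\log B-\gamma\Delta(S)$ and $\ell(S)$. The rules that we construct above the threshold have expected margin $o(1)$ when $|f|\le\beta$, and at most $-c\|A\|_*$ in Thm. 7(ii). Hence the loss bounds in Thm. 6 (for $|f|\le\beta$) and Thm. 7(i)–(ii) also hold for the exact min-cut partition.

## 6 Conclusion

The hardest $N/B$ disjoint batches control the full-batch loss for arbitrary encoders, which the average of all batches need not do. The benefit of a larger pool ends at a sharp threshold, where the pool can be arranged so that negatives look like positives. For large batches this threshold is Wyner's common information.

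## Limitations

1. The constants in Thm. 3 are not optimized, and the bound is informative only when the loss is small. The biases depend on $P$.
2. The thresholds are asymptotic and assume i.i.d. coordinates. We do not treat $R=C_B$. For general scores, collapse means that the constant encoder is asymptotically optimal. Uniqueness is proved only in the Gaussian linear model.
3. We analyze objectives under exact selection. We give no convergence rates, no guarantees for spectral approximations of the min-cut, and no experiments.

## Organization of the Appendix

1. Appendix A states the published results that we use.
2. Appendix B.1 proves the results of Sec. 4, and Appendix B.2 those of Sec. 5.

## A Cited Results

**Edge colouring** ([21, 22]; see [23, Thm. 2.4] and the comment there on multi-hypergraphs). For every $B$ and $\eta>0$ there is $\delta_0>0$ with the following property. Suppose a $B$-uniform multi-hypergraph has degrees at most $d$, and any two vertices lie in at most $\delta_0d$ common edges. Then its edges split into at most $(1+\eta)d$ matchings.

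**Minimax** [25]. Let $F(h,p)$ be real-valued, continuous and concave in $h$ on a compact convex Hausdorff set, and convex in $p$ on a convex set. Then $\sup_h\inf_pF=\inf_p\sup_hF$.

**Sanov's theorem** [26, §6.2]. On a Polish space, $D(\cdot\|\mu)$ has weakly compact sublevel sets. The empirical measure $\hat\mu_n$ of $n$ independent samples from $\mu$ satisfies $\limsup\frac1n\log\mathbb P(\hat\mu_n\in F)\le-\inf_FD(\cdot\|\mu)$ for every weakly closed $F$.

**Partial exchangeability** [27, §3]. Suppose the joint law of two infinite sequences in Polish spaces is invariant under finite permutations of each sequence separately. Then both empirical measures converge almost surely. Given the two limits, all terms of both sequences are independent.

## B Proofs

### B.1 Proofs of Results From Section 4

**Proof of Theorem 3.** Put $L=\mathcal L^{\rm part}(f)>0$ and $m=K\lfloor B/2\rfloor\in[N/3,N/2]$. For $z=(x,y)$, let
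$$w(z,y')=\log\big(1+e^{f(x,y')-f(x,y)}\big).$$
Take $Z\sim P$ and $Y'\sim P_Y$ independent. Optimizing over functions $h(Z,Y')$, define
$$\tau=\sup\{\mathbb E[wh]:\ 0\le h\le m,\ \mathbb E[h\mid Z]\le1,\ \mathbb E[h\mid Y']\le1\}.$$

*Step 1: $\tau\le24L$.* Fix a feasible $h$. Given the pool, mark each $(i,j)$ with $i\le m<j\le2m$ independently with probability $h(Z_i,Y_j)/(4m)$. Condition on $Z_i,Z_j$ and on $(i,j)$ being marked. The expected number of other marked pairs containing $i$ or $j$ is then at most $1/2$. So the isolated marked pairs form a matching whose expected $w$-weight is at least
$$m^2\cdot\frac{\mathbb E[wh]}{4m}\cdot\frac12\ge\frac N{24}\,\mathbb E[wh].$$
This matching has at most $m$ pairs, so some partition keeps each of them within a batch. If $i$ is matched to $j$, its row term is at least $w(Z_i,Y_j)$. Dividing by $N$ proves the claim.

*Step 2: duality.* Apply the minimax theorem to
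$$\mathbb E\big[s(Z)+t(Y')+(w-s(Z)-t(Y'))h\big].$$
Here $h$ ranges over the weak-$*$ compact set $\{0\le h\le m\}$, and $s,t$ over bounded nonnegative measurable functions. The infimum over $s,t$ is $\mathbb E[wh]$ for feasible $h$, and $-\infty$ otherwise. Hence we can choose $s,t$ with
$$\mathbb E\big[s+t+m(w-s-t)_+\big]\le\tau+L\le25L.$$
In the pool, set
$$t_i=t(Y_i),\qquad s_i=s(Z_i)+\sum_{j\ne i}\big(w(Z_i,Y_j)-s(Z_i)-t_j\big)_+,\qquad r_i=s_i+t_i.$$
Then $w(Z_i,Y_j)\le s_i+t_j$ for $j\neq i$. Since $N\le3m$, we also have $\mathbb Er_i\le75L$.

*Step 3: biases.* Take $b=2t$. For any choice of $a$, the full-batch row term of $i$ under $g$ is $\log(1+\sum_{j\ne i}z_{ij}^\lambda)$, where
$$z_{ij}=e^{f_{ij}-f_{ii}+2t_i-2t_j}\le e^{2t_i-2t_j}(e^{s_i+t_j}-1)\le e^{2t_i}\big(e^{s_i}-1+\min\{t_j,\tfrac14\}\big).$$
The last step uses $e^{-t}(1-e^{-t})\le\min\{t,1/4\}$.

If $r_i\le1/10$, then $z_{ij}\le\min\{1/2,\,2(s_i+t_j)\}$. Thus $z_{ij}^\lambda\le z_{ij}/N$, and the row term is at most $2s_i+\frac2N\sum_jt_j$.

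If $r_i>1/10$, we use $z_{ij}\le e^{2r_i}$. The row term is then at most $\log N+2\lambda r_i\le9\lambda r_i$.

The expected row term is therefore at most $(9\lambda+2)\cdot75L\le750\lambda L$. Also, $g_{1j}\ge g_{11}$ for some $j\neq1$ forces $r_1>1/10$, which has probability at most $750L$.

Column terms do not depend on $b$. Exchanging the two views gives a choice of $a$ with the same bound for them. ∎

**Proof of Proposition 1.** Let $U$ be uniform on $[N]$, and let $V$ be independent and uniform on $[0,1]$. Put $X=(U,V)$ and $Y=(U,V')$. Here $V'=V$, except that $V'=-1$ on an independent event of probability $\delta=2B/N$. Let $f^{(k)}$ indicate that the $k$-th coordinates of the two views agree. Let $\mathcal F_k$ be the closed class generated by $f^{(k)}$, and let $\mathcal F=\mathcal F_1\cup\mathcal F_2$.

As $c\to\infty$, we have $\mathcal L^{\rm full}(cf^{(2)})\to2\delta\log N$. This gives the bound on $\inf\mathcal L^{\rm full}$.

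For $f\in\mathcal F_2$ and $V_1'=-1$, the first column term is $\log\sum_{j\le B}e^{a(X_1)-a(X_j)}$. Its conditional mean is at least $\log B$ by Jensen's inequality. So $\mathcal L^{\rm all}\ge2B\log2/N$ on $\mathcal F_2$. On the other hand,
$$\lim_{c\to\infty}\mathcal L^{\rm all}(cf^{(1)})=2\,\mathbb E\log\big(1+{\rm Bin}(B-1,1/N)\big)\le\frac{2(B-1)\log2}N.$$
The gap exceeds $1/N$, so the stated near-minimizers lie in $\mathcal F_1$.

With probability at least $1/2$, some $j\ne1$ in the pool has $U_j=U_1$. Take the first such $j$. Given all the $U_i$, the pairs $Z_1,Z_j$ are exchangeable. For any $f\in\mathcal F_1$, the first row term is at least $\log(1+e^{b(Y_1)-b(Y_j)})$, whose conditional mean is at least $\log2$. The same holds for the column term. Thus $\mathcal L^{\rm full}\ge\log2$ on the closed class $\mathcal F_1$. ∎

**Proof of Theorem 4.** (a) Exchangeability is immediate. Given the pool and the partition, the first listed index is uniform on $[N]$, so the marginals are $P$. A given tuple of $m$ distinct indices is listed first with probability at most $1/(N(B-1)\cdots(B-m+1))$. Summing over tuples gives
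$$Q_{[m]}\le\frac{(N-1)\cdots(N-m+1)}{(B-1)\cdots(B-m+1)}\,P^m.$$
The denominator is at least $((B-1)!)^{(m-1)/(B-1)}\ge(B/e)^{m-1}$.

(b) Choose $\eta>0$ with $(1-\eta)/((1+\eta)(1+3\eta))\ge1-\epsilon$. Let $\delta=\min\{\eta,\delta_0/2\}$, with $\delta_0$ from Appendix A. Let $q$ and $q_T$ be the densities of $Q$ and $Q_T$.

Split the pool into $B$ fixed groups of size $K$. An *edge* $e$ chooses one sample from each group, and has weight $w_e=q(Z_e)/K^{B-1}$. Let $U_e$ be the total weight of edges sharing at least two vertices with $e$, including $e$ itself. Let $W_{e,a}$ be the total weight of edges meeting $e$ only in its $a$-th vertex. Call $e$ *good* if $U_e\le\delta$ and $W_{e,a}\le1+\eta$ for all $a$.

Condition on $Z_e$. At most $K^{B-|T|}$ edges agree with $e$ exactly on $T$, and each has mean weight at most $\kappa^{|T|-1}/K^{B-1}$. For $M\ge1$, it follows that
$$\mathbb E[W_{e,a}\mid Z_e]\le1,\qquad \mathbb E[U_e\mid Z_e]\le\sum_{|T|\ge2}(\kappa/K)^{|T|-1}\le2^B/M.$$

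Next consider two edges counted by $W_{e,a}$ that agree with each other exactly on $T\ni a$. If $T=\{a\}$, their weights are conditionally independent. Otherwise, the product of their $q$-values has conditional mean $\int q_T^2\,dP^{T\setminus\{a\}}\le\kappa^{|T|-1}$. There are at most $K^{2B-1-|T|}$ such ordered pairs. Hence ${\rm Var}(W_{e,a}\mid Z_e)\le2^B/M$.

By the inequalities of Markov and Chebyshev, for $M$ large in terms of $B$ and $\epsilon$,
$$\mathbb P(e\text{ is good}\mid Z_e)\ge1-\eta\quad\text{almost surely}.\tag{3}$$

Now fix the pool. The good edges have total weight at most $1+2\eta$ at every vertex, and at most $\delta$ at every pair of vertices. Replace each good edge by $\lceil dw_e\rceil$ copies. For large $d$, degrees are at most $(1+3\eta)d$ and codegrees are at most $2\delta d$. The copies therefore split into at most $(1+\eta)(1+3\eta)d$ matchings. A uniformly chosen one contains each good $e$ with probability at least
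$$\frac{w_e}{(1+\eta)(1+3\eta)}.$$
Taking the least suitable integer $d$ and the first suitable splitting makes this choice measurable. Complete the matching to a partition in index order.

For measurable $E\subseteq\mathcal Z^B$, let $\bar1_E$ be its symmetrized indicator. By (3), the batch law gives $E$ mass at least
$$\frac1K\sum_e\frac{(1-\eta)\,\mathbb E[w_e\bar1_E(Z_e)]}{(1+\eta)(1+3\eta)}\ge(1-\epsilon)\overline Q(E).\qquad∎$$

**Proof of Corollary 1.** Put $\kappa=e^{nR'}$. Restrict $Q_n$ to the event on which none of the stated density bounds is exceeded. The restriction has mass $1-o(1)$, and its $T$-marginal is at most $\kappa^{|T|-1}P_n^T$. Since $K/\kappa\to\infty$, Thm. 4(b) applies for each fixed $\epsilon$ and all large $n$. The resulting distance is at most $\epsilon+o(1)$, and $\epsilon$ is arbitrary. ∎

### B.2 Proofs of Results From Section 5

We use two standard facts. First, let $Q$ be exchangeable and $D_m=D(Q_{[m]}\|P^m)$. The chain rule gives
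$$D_m=mD_1+J_1+\dots+J_{m-1},\qquad J_k=I(Z_1;Z_2,\dots,Z_{k+1}).\tag{4}$$
The $J_k$ are nonnegative and nondecreasing. Thus $D_m/m$ is nondecreasing. If $D_1=0$, so is $D_m/(m-1)$.

Second, take any batch law for data $P^{\otimes n}$. Let $\widetilde Q$ be the joint law of one uniformly chosen coordinate of its first $m$ members. Relative entropy is convex, and is superadditive against product measures. So Thm. 4(a) gives
$$\widetilde Q\text{ is exchangeable and }\widetilde Q\in\mathcal K_m\big(\tfrac1n\log(eK)\big).\tag{5}$$

**Lemma 1.** *The infimum defining $C_B$ may be restricted to laws that are invariant under separate permutations of $(X_i)$ and $(Y_j)$.*

*Proof.* The set $\mathcal Q_B$ is convex and invariant under these permutations. On it,
$$D(Q\|P^B)=D\big(Q\|(P_X\otimes P_Y)^B\big)-BI.$$
The right side is convex and invariant, so averaging over the permutations does not increase it. ∎

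**Proof of Theorem 5.** For exchangeable $Q\in\mathcal Q_B$, we have $Q_{[m]}\in\mathcal Q_m$, $D_1=0$ and $J_1\ge I(X_1;Y_2)=I$. Lemma 1 and (4) give $I\le C_2\le C_3\le\cdots$.

Suppose $W$ makes $X$ and $Y$ conditionally independent. Given $W$, draw all $X_i$ and $Y_j$ independently from their conditional laws. The resulting law lies in $\mathcal Q_B$, and $J_k\le I(Z;W)$ by data processing. Hence $C_B\le C_\infty$.

For the converse, assume $c=\lim C_B<\infty$. For each $B$, take a law as in Lemma 1 with $D_B/(B-1)\le c+1/B$. Its one-pair marginals are $P$, so its $m$-pair marginals form a tight family for each $m$. A diagonal subsequence and Kolmogorov's extension theorem give two infinite, separately exchangeable sequences with $Z_1\sim P$.

By (4) and lower semicontinuity, the limit satisfies $D_m\le(m-1)c$ for all $m$. Since the $J_k$ are nondecreasing, they are all at most $c$.

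Let $W$ be the pair of limiting empirical measures. It makes $X_1$ and $Y_1$ conditionally independent, and it is almost surely a function of $(Z_2,Z_3,\dots)$. Therefore
$$C_\infty\le I(Z_1;W)\le I(Z_1;Z_2,Z_3,\dots)=\lim_kJ_k\le c.\qquad∎$$

**Proof of Theorem 6.** *(i), finite $B_*$.* Here $B=B_*$ for large $n$. Fix $R'\in(C_B,R)$, and take $Q$ as in Lemma 1 with $D_B<(B-1)R'$. By (4), $D_m<(m-1)R'$ for $2\le m\le B$. The law of large numbers shows that Cor. 1 applies to $Q^{\otimes n}$.

Under $Q^{\otimes n}$, the scores $f_{11},\dots,f_{1B}$ are exchangeable. So $p=e^{f_{11}}/\sum_je^{f_{1j}}\in[0,1]$ has mean $1/B$. Under the batch law its mean is at most $1/B+o(1)$, uniformly in $f$. By Jensen's inequality, the expected row term $\mathbb E[-\log p]$ is at least $\log B-o(1)$. The same holds for columns. The constant score gives the matching upper bound. For $|f|\le\beta$, the total variation bound also gives $\mathbb E\Delta=o(1)$.

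*(i), $B_*=\infty$.* Choose $W$ making $X,Y$ conditionally independent, with $I(Z;W)<R'<R$. For a sequence $w$ of $n$ values of $W$, let $\nu_w$ be the corresponding conditional law on $\mathcal Z^n$. The two views are independent under $\nu_w$. Put $r(z,w)=d\nu_w/dP^{\otimes n}$.

Draw $w_1,\dots,w_K$ independently from $P_W^{\otimes n}$, and set $\mu=\frac1K\sum_k\nu_{w_k}$. Split $r$ at the level $e^{nR'}$. Bounding the variance of the lower part and the mean of the upper part gives
$$\mathbb E\|\mu-P^{\otimes n}\|_1\le\sqrt{e^{nR'}/K}+2P_{ZW}^{\otimes n}(r>e^{nR'})\to0.$$
Fix $w_1,\dots,w_K$ for which the total variation distance $\delta_n$ between $\mu$ and $P^{\otimes n}$ tends to zero.

Independently for each $i$, couple $Z_i$ to a pair $(k_i,Z_i')$. The label $k_i$ is uniform on $[K]$, the conditional law of $Z_i'$ is $\nu_{w_{k_i}}$, and $\mathbb P(Z_i\ne Z_i')=\delta_n$. Place the first $B$ samples with label $k$ in batch $k$, or all of them if there are fewer. Fill the vacancies with the remaining samples in index order. The expected fraction of displaced samples is
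$$\frac1B\,\mathbb E\big({\rm Bin}(N,1/K)-B\big)_+\le B^{-1/2}.$$

Choose a uniform batch $k$ and a uniform ordered pair $i\ne j$ in it. The partition depends only on the labels. So, conditional on the labels and on $k,i,j$, the pair $(X_i',Y_j')$ has law $\nu_{w_k}$ whenever neither sample was displaced. Each of $i,j$ is uniform on $[N]$ given the pool and the coupling. Hence the law of $(X_i,Y_j)$ is within $3\delta_n+2B^{-1/2}$ of $P^{\otimes n}$.

It follows that $\mathbb E\Delta=o(1)$ uniformly over $|f|\le\beta$. Inequality (2) finishes this case.

*(ii).* By Thm. 5, there are a finite $m\le B_*$ and $R'$ with $R<R'<C_m$. Let $\mathcal T$ be the set of laws of $(X_1,Y_2)$ under exchangeable members of $\mathcal K_m(R')$. It is convex and weakly compact. It does not contain $P$, since that would give $C_m\le R'$.

Products of bounded continuous functions of $x$ and of $y$ separate finite signed measures. They define a Hausdorff locally convex topology in which $\mathcal T$ is still compact. By the Hahn–Banach theorem, there are bounded continuous maps $\phi,\psi$ into some $\mathbb R^d$, and $c_1>0$, such that
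$$\mathbb E_P[\phi(X)^\top\psi(Y)]\ge\mathbb E_\nu[\phi(X)^\top\psi(Y)]+c_1\quad\text{for all }\nu\in\mathcal T.$$
After rescaling, assume $\|\phi\|,\|\psi\|\le1$. Put $t=\min\{\beta,c_1/2\}$ and
$$f(x,y)=\frac tn\sum_{k=1}^n\phi(x^{(k)})^\top\psi(y^{(k)}).$$
This is $\beta$ times an inner product of two vectors of norm at most one. Giving each encoder one private extra coordinate makes both norms equal to one, in dimension $dn+2$.

For large $n$, (5) shows that every rule has $\mathbb E\Delta\ge tc_1$. Applying (2) to the maximizing rule gives
$$\mathcal L^{\rm part}(f)\le2\log B-tc_1+t^2\le2\log B-tc_1/2.\qquad∎$$

**Proof of Proposition 2.** *Lower bound.* Let $Q\in\mathcal K_B(R'')$ with $R''<R$. Cor. 1 applies to $Q^{\otimes n}$. Since $\ell$ is convex and bounded on the relevant matrices,
$$\mathcal L^{\rm part}(f)\ge\ell\big((\mathbb E_{Q^{\otimes n}}f_{ij})_{i,j}\big)-o(1)$$
uniformly over $|f|\le\beta$. The diagonal entries of this matrix are equal. An entry with $(X_i,Y_j)\sim P$ equals them too, and any other entry is smaller by at most $2\beta$. So the loss is at least $\ell(S^Q)-o(1)$. Now maximize over $Q$ and let $R''\uparrow R$.

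*Upper bound.* Fix metrics for weak convergence. Let $\widehat Q$ be the empirical law on $\mathcal Z^B$ of the $n$ coordinates of a batch produced by any rule. We claim that $\mathbb P(\widehat Q\in F)\to0$ for every closed $F$ disjoint from $\mathcal K_B(R)$.

Let $\Gamma_T=\{\nu:D(\nu\|P^T)\le(|T|-1)R\}$. By compactness of sublevel sets, the infimum of $D(\cdot\|P^T)$ on a closed set disjoint from $\Gamma_T$ exceeds $(|T|-1)R$. Sanov's theorem and Thm. 4(a) then give ${\rm dist}(\widehat Q_T,\Gamma_T)\to0$ in probability, for each $T$.

Also, $\max_T{\rm dist}(Q_T,\Gamma_T)$ is bounded away from zero on $F$. Otherwise, compactness of $\Gamma_{[B]}$ would produce a point of $F\cap\mathcal K_B(R)$. This proves the claim.

Call $E\subseteq[B]^2$ *forbidden* if no member of $\mathcal K_B(R)$ has $(X_i,Y_j)\sim P$ for all $(i,j)\in E$. Let $F_\eta(E)$ be the closed set of laws under which all these marginals are within $\eta$ of $P$. By compactness, there is $\eta>0$ such that $F_\eta(E)$ misses $\mathcal K_B(R)$ for every forbidden $E$.

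Set $f(x,y)=\beta$ if the empirical law of the coordinates of $(x,y)$ is within $\eta$ of $P$, and $f(x,y)=-\beta$ otherwise. With probability tending to one, all diagonal scores equal $\beta$ and the set $\{(i,j):f_{ij}=\beta\}$ is not forbidden. Since $\ell$ increases in off-diagonal entries, $\mathcal L^{\rm part}(f)\le\Lambda(R)+o(1)$.

*The first jump.* Let $Q\in\mathcal K_B(R)$ have $(X_i,Y_j)\sim P$ for some $i\ne j$. Then $R\ge I(Z_i;Z_j)\ge I$.

Conversely, take a Markov chain $Y_1-X_1-Y_2-X_2$ in which adjacent views have joint law $P$. Let the remaining pairs be independent with law $P$. Then $D(Q_T\|P^T)$ equals $I$ if $\{1,2\}\subseteq T$, and zero otherwise. This law belongs to $\mathcal K_B(I)$ and has $S^Q_{12}=\beta$. ∎

**Proof of Theorem 7.** Constants may depend on $B,\rho,R$, but not on $n$ or $A$.

*The formula.* Let $\Phi(r)$ be the infimum of $D(Q\|P^B)$ over exchangeable $Q$ with one-pair marginals $P$ and $\mathbb E X_1Y_2=r$. Replacing $Q$ by the Gaussian with the same covariance does not increase the relative entropy. For $r=\rho$ this Gaussian lies in $\mathcal Q_B$, so $\Phi(\rho)=(B-1)C_B$.

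By concavity of $\log\det$, we may average the covariance with its image under exchanging the views. We may thus take $\mathbb EX_iX_j=\mathbb EY_iY_j=s$ for $i\ne j$. The covariance matrix $\Sigma$ then satisfies
$$\det\Sigma=(1-s)^{2B-2}\big((1+(B-1)s)^2-B^2\rho^2\big),\qquad D(Q\|P^B)=\tfrac12\log\frac{(1-\rho^2)^B}{\det\Sigma}.$$
The concave function $\log\det\Sigma$ is stationary when $s(1+(B-1)s)=B\rho^2$. At the positive root, $\Sigma$ is positive definite and $\det\Sigma=(1-s)^{2B-1}(1+(B-1)s)$. This proves the formula.

For $B=2$ the root differs from $\rho^2$, so $I(X_1;X_2\mid Y_2)>0$. Hence $C_B\ge C_2>I$.

*Form of the minimizers.* Along any fixed line in $A$, every batch loss is almost surely strictly convex. Indeed, $X_i^\top A'(Y_j-Y_i)\ne0$ almost surely for $A'\ne0$ and $i\ne j$. So all four objectives are strictly convex.

Each objective is at least $\mathbb E(X_1^\top A(Y_2-Y_1))_+$. This function is continuous, positively homogeneous and positive for $A\ne0$, so the objectives are coercive. They are also invariant under orthogonal conjugation of $A$. Each therefore has a unique minimizer, which is a multiple of the identity.

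For $\mathcal L^{\rm full}$, inequality (2) with $N$ in place of $B$ shows that the multiple is positive. For the other objectives, (1) and (2) show that nonpositive multiples have loss at least $2\log B$. It remains to prove the stated loss bounds.

*(i).* The function $\Phi$ is nonnegative and convex, vanishes at $0$, and is finite near $\rho$. So it is nondecreasing on $[0,\infty)$ and continuous at $\rho$. Since $(B-1)R<\Phi(\rho)$, (5) gives $c_1>0$ such that every rule has $\mathbb EX_1^\top Y_2/n\le\rho-c_1$ for large $n$.

Take $A=(t/n)\,{\rm Id}$ with $t>0$, so that $\mathbb E\Delta\ge tc_1$. Put $V=\sum_{i\le B}(\|X_i\|^2+\|Y_i\|^2)$. Then $\max f_{ij}^2\le t^2(V/n)^2$. The one-pair marginals are $P^{\otimes n}$, so $\mathbb E(V/n)^2=O(1)$. For small fixed $t$, (2) proves (i).

*(ii).* Take a singular value decomposition $A=\sum_k\sigma_ka_kb_k^\top$, and let $O=\sum_ka_kb_k^\top$ be the associated orthogonal matrix. Start from the covariance $\Sigma\otimes{\rm Id}$, and add $\epsilon O$ to $\mathbb E[X_iY_j^\top]$ for every $i\ne j$. The perturbation has operator norm $(B-1)\epsilon$. For small $\epsilon$, the eigenvalues therefore stay in a fixed compact subset of $(0,\infty)$. Let $Q^O$ be the resulting centered Gaussian law. It is exchangeable, has one-pair marginals $P^{\otimes n}$, and satisfies
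$$\mathbb E_{Q^O}\Delta=-\epsilon\|A\|_*.$$

The log-density of $Q^O_T$ relative to $(P^{\otimes n})^T$ is a constant plus a quadratic form of bounded operator norm. Its variance under $Q^O$ is $O(n)$. By (4) and the Gaussian relative entropy formula, its mean is at most $n(|T|-1)C_B+O(\epsilon n)$.

Fix $R'\in(C_B,R)$ and then a sufficiently small $\epsilon$. By Chebyshev's inequality, Cor. 1 applies to every sequence of orthogonal matrices $O$. We obtain batch laws within $o(1)$ of $Q^O$, uniformly in $O$.

Under any law with one-pair marginals $P^{\otimes n}$,
$$\|f_{ij}\|_{L^2}\le\sum_k\sigma_k\|a_k^\top X_i\|_{L^4}\|b_k^\top Y_j\|_{L^4}=\sqrt3\,\|A\|_*.\tag{6}$$
By the Cauchy–Schwarz inequality, an $o(1)$ change in total variation thus changes $\mathbb E\Delta$ by $o(1)\|A\|_*$. Now (2) proves (ii).

*(iii), $R<I$.* Apply an orthogonal transformation to the batch index, with first row $B^{-1/2}(1,\dots,1)$. Call the new pairs $(\widetilde X_k,\widetilde Y_k)$. For an independent batch they are again independent with law $P^{\otimes n}$. For every batch,
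$$\Delta=\frac1{B-1}\sum_{k=2}^B\widetilde X_k^\top A\widetilde Y_k.\tag{7}$$

Take $A=(t/n)\,{\rm Id}$. Let $Q$ be the law of a uniformly chosen one of the top $K$ batches, in random order. Its density relative to an independent batch is at most $\binom NB/K=e^{n(B-1)(R+o(1))}$.

For $\theta=\rho/(1-\rho^2)$, a Gaussian integral gives
$$\mathbb E_Pe^{-\theta XY}=\big((1+\theta\rho)^2-\theta^2\big)^{-1/2}=e^{-I}.$$
Jensen's inequality and the density bound therefore imply
$$\theta\,\mathbb E_Q\sum_{k\ge2}\widetilde X_k^\top\widetilde Y_k\ge n(B-1)(I-R-o(1)).$$
So $\mathbb E_Q\Delta\ge tc_1$ for some $c_1>0$. The density bound also gives $\mathbb E_Qe^{V/8}\le e^{O(n)}$, and hence $\mathbb E_Q(V/n)^2=O(1)$. We conclude as in (i).

*(iii), $R>I$.* Let $O$ be as in (ii). Define a new exchangeable centered Gaussian law $Q^O$ in the transformed coordinates. The $B$ transformed pairs are independent, and the first has law $P^{\otimes n}$. In each of the others, both views have covariance $(1-\rho^2){\rm Id}$ and the cross-covariance is $-\epsilon O$. By (7), $\mathbb E_{Q^O}\Delta=-\epsilon\|A\|_*$. As in (6), $\|\Delta\|_{L^2(Q^O)}=O(\|A\|_*)$.

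For $\epsilon=0$, the relative entropy of $Q^O$ from an independent batch is $n(B-1)I$. By (4), that of its $T$-marginal is at most $n|T|(B-1)I/B$. Fix $R'\in(I,R)$ and put $\kappa=e^{nR'(B-1)/B}$. For small fixed $\epsilon$, the mean and variance estimates of (ii) apply. They show that, with $Q^O$-probability $1-o(1)$, every marginal density is at most $\kappa^{|T|}$. Let $q$ be the density of $Q^O$ restricted to this event, so that $q_T\le\kappa^{|T|}$.

Use the $K^B$ edges from the proof of Thm. 4. Put $w_e=q(Z_e)/K^B$ and $W=\sum_ew_e$. Grouping pairs of edges by their intersection gives
$$\mathbb EW=1-o(1),\qquad{\rm Var}\,W\le\sum_{T\ne\emptyset}(\kappa/K)^{|T|}=o(1).$$
Moreover, $w_e\le(\kappa/K)^B=o(1/K)$.

Let $G=\{W\ge1/2\}$ and $H=\sum_ew_e\Delta_e$, where $\Delta_e$ is the margin of $e$. On $G$, for large $n$, the numbers $w_e/W$ form a probability vector with entries at most $1/K$. The mean of the top $K$ losses is at least their weighted mean. By (2), it is thus at least $2\log B-\gamma H/W$. Off $G$, we compare with a fixed partition and use (2), (6) and $\mathbb P(G^c)=o(1)$. Together these give
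$$\mathcal L^{\rm top}(f_A)\ge2\log B-\gamma\,\mathbb E[1_GH/W]-o(1)\|A\|_*.$$

We have $\mathbb EH=-(\epsilon+o(1))\|A\|_*$. Also $H^2\le W\sum_ew_e\Delta_e^2$, and $W(1_G/W-1)^2\le2(W-1)^2$, where $1_G/W$ is read as zero off $G$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|1_GH/W-H\big|\le\big(2\,\mathbb E(W-1)^2\big)^{1/2}\|\Delta\|_{L^2(Q^O)}=o(1)\|A\|_*.$$
Hence $\mathcal L^{\rm top}(f_A)\ge2\log B+(\epsilon-o(1))\|A\|_*$, uniformly in $A$. ∎
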